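# A short convergence proof for derivative-free partitioned optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Audet, Bouchet and Bourdin partition the variables space of an optimization problem, solve the problem exactly on each partition set, and search for the best set with a covering direct search method. Their main theorem states that, under boundedness and piecewise continuity assumptions, this method approaches a local infimum, and that it identifies a local solution under a further lower semicontinuity condition. This note proves that theorem from the definitions with a single lemma. It requires neither the convergence theory of the method nor any transfer of optimality between the reformulated and original problems. We make explicit three conditions that the original proof uses tacitly. The objective must not equal $-\infty$ at a feasible point. In infinite dimension, the existence of limit points also requires a complete space and locally finitely many continuity pieces at the limit index. Counterexamples show that none of the three can be omitted.

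# 1 Introduction

The *partitioned optimization framework* (`POf`) of Audet, Bouchet and Bourdin [1] replaces an optimization problem by a finite-dimensional one, whose variable is the index of a partition set. The new problem may be discontinuous, and it is solved by the *covering direct search method* (`cDSM`) [3]. This note gives a short and self-contained proof of the resulting convergence theorem, [1, Theorem 1]. Section 1.1 explains the idea, Section 1.2 states the result, Section 1.3 compares it with earlier work, and Section 1.4 gives the plan.

**Notation:** We write $\mathcal{B}_r(x)$ for the open ball of centre $x$ and radius $r$, and $\operatorname{acc}(\cdot)$ for the set of accumulation points of a sequence. A set $S$ is *ample* when $S\subseteq\operatorname{cl}(\operatorname{int}(S))$. A family of sets is *locally finite at $x$* when some neighbourhood of $x$ meets only finitely many of them. For a map $\gamma$, the set $\mathcal{ACC}(\gamma;x)$ collects the accumulation points of $(\gamma(z^k))_{k\in\mathbb{N}}$ over all sequences $z^k\to x$ in the domain of $\gamma$.

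## 1.1 Motivation and motivating example

At each iteration, the `cDSM` evaluates a point within a fixed distance $r$ of the current iterate, chosen far from all the points already evaluated. Let $r\le1$, and let the objective equal $x$ for $x\ge0$ and $|x|-1$ for $x<0$. Can the iterates tend to $0$ from the right without noticing the jump?

If they did, the interval $]-r,0[$ would never be sampled, because any of its points would improve on the iterates. This hole would eventually stay within reach of the method. Each new covering point would then keep a fixed distance from all the earlier ones. A bounded interval has no room for infinitely many such points, so the answer is no.

The same argument proves the general case. It yields one lower bound, from which all the optimality claims can be read directly.

## 1.2 Contributions

The setting is that of [1]. Let $\mathbb{Y}$ be a normed space, let $\varphi:\mathbb{Y}\to\mathbb{R}\cup\{\pm\infty\}$, and let $\Omega\subseteq\mathbb{Y}$ be a closed set that meets $Y\triangleq\{y:\varphi(y)\in\mathbb{R}\}$. The problem is

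$$
\underset{y\in\mathbb{Y}}{\text{minimize}}\quad\varphi(y)\quad\text{subject to}\quad y\in\Omega. \tag{$\mathbf{P}_{\mathtt{ini}}$}
$$

**Framework 1** (`POf`)**.** An *index function* $\chi$ maps $\mathbb{Y}$ to a finite-dimensional normed space $\mathbb{X}$, and thereby partitions $\mathbb{Y}$ into the sets $\mathbb{Y}(x)\triangleq\chi^{-1}(\{x\})$. Let $X\triangleq\chi(Y\cap\Omega)$. An *oracle function* $\gamma:X\to Y$ assigns to each $x\in X$ a global minimizer of $\varphi$ over $\mathbb{Y}(x)\cap\Omega$. The reformulated objective is $\Phi\triangleq\varphi\circ\gamma$ on $X$, and $\Phi\triangleq+\infty$ on $\mathbb{X}\setminus X$.

**Assumption 1.** The map $\chi$ is continuous and sends bounded sets to bounded sets.

**Assumption 2.** The restriction $\varphi_{|\gamma(X)}$ is bounded below and its sublevel sets are bounded. The set $X$ is a finite or countable disjoint union of ample sets $X_i$, with each $\gamma_{|X_i}$ uniformly continuous and each $\varphi_{|\gamma(X_i)}$ continuous. The family $(X_i)$ is locally finite at every point of $X$.

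**Theorem 1.** In Framework 1, suppose that Assumptions 1 and 2 hold and that $\varphi>-\infty$ on $\Omega$. Let $(x^k)_{k\in\mathbb{N}}$ be generated by the `cDSM` applied to $\Phi$ with covering radius $r$. Then $(x^k)_{k\in\mathbb{N}}$ has an accumulation point. For any accumulation point $x^*$ and any subsequence $(x^k)_{k\in K^*}$ converging to $x^*$, set

$$
\mathcal{X}^*\triangleq\mathcal{B}_r(x^*),\qquad\mathcal{Y}^*\triangleq\chi^{-1}(\mathcal{X}^*),\qquad A\triangleq\operatorname{acc}\big((\gamma(x^k))_{k\in K^*}\big).
$$

a) The set $\mathcal{Y}^*$ is open, $A\subseteq\mathcal{Y}^*\cap\Omega$, and $\lim_{k\in K^*}\varphi(\gamma(x^k))=\inf\varphi(\mathcal{Y}^*\cap\Omega)$.

b) The set $A$ is nonempty if $\mathbb{Y}$ has finite dimension, or if $\mathbb{Y}$ is complete and $(X_i)$ is locally finite at $x^*$.

c) If $x^*\in X$ and $\varphi$ is lower semicontinuous at some point of $A$, then $\gamma(x^*)$ minimizes $\varphi$ over $\mathcal{Y}^*\cap\Omega$. In particular, $\gamma(x^*)$ is a local solution to Problem ($\mathbf{P}_{\mathtt{ini}}$).

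In place of the hypothesis of c), [1, Theorem 1] asks for lower semicontinuity at every point of $\mathcal{ACC}(\gamma;x^*)$, a set that contains $A$. Hence Theorem 1 gives all the conclusions of [1, Theorem 1] as soon as $A\ne\emptyset$, which is itself one of those conclusions.

The condition $\varphi>-\infty$ on $\Omega$ and the conditions in b) do not appear in the statement printed in [1]. They are not a cost of the shorter proof: Section 3 shows that the printed statement is false without them. The proof in [1] uses completeness and local finiteness on $\operatorname{cl}(X)$ in its Lemma 3, and the authors assume both in their revised version [2]. It uses $\varphi>-\infty$ on $\Omega$ when it compares $\varphi(y)$ with $\Phi(\chi(y))$.

## 1.3 Literature review

The proof in [1] has two layers. The first is the convergence theory of the `cDSM`, quoted from [3] as [1, Theorem 3]. That theory shows that the trial points are dense near the limit [3, Proposition 3]. It then approximates each nearby point by a sequence of trial points taken in the same continuity set [3, Propositions 2 and 8]. The second layer carries the result from $\Phi$ to $\varphi$ through three lemmas, two propositions and an auxiliary theorem. The revision [2] keeps this architecture, and we know of no other proof. A forerunner of the density argument, for random trial points, appears in [4].

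Several ingredients below are borrowed. The fact that bounded covering points cannot remain separated is the compactness step of [3, Proposition 3]. It is also the standard property of farthest-point sampling [5] and of its relaxed form [6, Section 3.2]. The idea that a good value of a discontinuous function should be accompanied by an open set of good values underlies Zheng's robust functions [7]. Inequality (1) and the Cauchy argument for b) come from [1].

Our contribution consists of two shortcuts. First, we apply compactness to a single unsampled ball, which removes the density statement and the approximating sequences. Second, we pull a lower bound back through $\chi$, which removes the study of the semicontinuity and local minimizers of $\Phi$.

## 1.4 Outline of this work

Section 2 describes the algorithm and proves Theorem 1, the whole proof being Section 2.2. Section 3 gives the counterexamples. Section 4 discusses what the proof uses and what else it yields.

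# 2 The `cDSM` and the proof of Theorem 1

Section 2.1 records two properties of the algorithm, and Section 2.2 derives Theorem 1 from them. Section 2.3 treats the more detailed versions of the algorithm that [1] mentions.

## 2.1 The `cDSM`

A *covering oracle* of radius $r>0$ [3, Definition 1] assigns to each $x\in\mathbb{X}$ and $S\subseteq\mathbb{X}$ a nonempty compact set $\mathbb{O}(x,S)$ of directions of norm at most $r$. For some fixed $\beta\in\,]0,1]$, it satisfies

$$
\max_{d\in\mathbb{O}(x,S)}\operatorname{dist}(x+d,S)\ \ge\ \beta\max_{\|d\|\le r}\operatorname{dist}(x+d,S)\qquad\text{whenever }S\neq\emptyset.
$$

**Algorithm 1** (the `cDSM` of [1])**.** Choose $x^0\in X$, $\delta^0>0$ and $0<\lambda<1\le\upsilon$, and start with the history $\mathcal{H}^0\triangleq\emptyset$. Iteration $k$ examines the following sets of trial points, in order:

1. the `covering` set $x^k+\mathbb{O}(x^k,\mathcal{H}^k)$;
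2. the `search` set, which is any finite set;
3. the `poll` set, which is $x^k$ plus a positive basis of length $\delta^k$.

As soon as a set contains a point of value below $\Phi(x^k)$, a minimizer of $\Phi$ over that set becomes $x^{k+1}$, the remaining sets are skipped, and $\delta^{k+1}\triangleq\upsilon\delta^k$. If no set does, then $x^{k+1}\triangleq x^k$ and $\delta^{k+1}\triangleq\lambda\delta^k$. The examined points are added to $\mathcal{H}^k$ to form $\mathcal{H}^{k+1}$.

As in [1], these minimizers are taken to exist, which is automatic when the oracle returns finite sets. We use only two properties of the algorithm.

**(D)** The sequence $(\Phi(x^k))_{k\in\mathbb{N}}$ is nonincreasing, and $\Phi\ge\Phi(x^k)$ on $\mathcal{H}^k$.

**(C)** For each $k\ge1$, there is a point $c^k\in\mathcal{H}^{k+1}$ such that $\|c^k-x^k\|\le r$ and

$$
\operatorname{dist}(c^k,\mathcal{H}^k)\ge\beta\operatorname{dist}(z,\mathcal{H}^k)\qquad\text{whenever }\|z-x^k\|\le r.
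$$

Property (D) holds because neither $x^k$ nor any point examined at iteration $k$ is better than $x^{k+1}$. For (C), note that the `covering` set is never skipped, and take for $c^k$ a point of that set farthest from $\mathcal{H}^k$.

## 2.2 Proof of Theorem 1

By (D), every $x^k$ lies in $X$. Set $y^k\triangleq\gamma(x^k)$, so that $y^k\in\Omega$, $\chi(y^k)=x^k$ and $\varphi(y^k)=\Phi(x^k)$. These values decrease to a limit $m$, which is finite by Assumption 2.

### 2.2.1 A lower bound near the accumulation points

**Lemma 1.** If $x^*$ is an accumulation point of $(x^k)_{k\in\mathbb{N}}$, then $\Phi\ge m$ on $\mathcal{B}_r(x^*)$.

**Proof.** Suppose that $\Phi(x)<m$ for some $x\in\mathcal{B}_r(x^*)$, and let $X_i$ contain $x$. Since $\Phi_{|X_i}=\varphi_{|\gamma(X_i)}\circ\gamma_{|X_i}$ is continuous, $x$ has an open neighbourhood $U\subseteq\mathcal{B}_r(x^*)$ such that $\Phi<m$ on $U\cap X_i$. Since $X_i$ is ample, $U$ meets $\operatorname{int}(X_i)$, so $U\cap X_i$ contains a ball $\mathcal{B}_\varepsilon(z)$. By (D), no trial point ever lies in this ball.

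As $\|z-x^*\|<r$, the set $K\triangleq\{k\ge1:\|z-x^k\|\le r\}$ is infinite. For $j<k$ in $K$, we have $c^j\in\mathcal{H}^k$, so (C) gives

$$
\|c^k-c^j\|\ \ge\ \operatorname{dist}(c^k,\mathcal{H}^k)\ \ge\ \beta\operatorname{dist}(z,\mathcal{H}^k)\ \ge\ \beta\varepsilon.
$$

Thus $(c^k)_{k\in K}$ has no convergent subsequence. Yet it stays within distance $2r$ of $z$ in a finite-dimensional space, a contradiction. □

### 2.2.2 Conclusion of the proof

The sequence $(y^k)$ lies in a sublevel set of $\varphi_{|\gamma(X)}$, so it is bounded. By Assumption 1, $(x^k)=(\chi(y^k))$ is bounded too, and so it has an accumulation point. Fix $x^*$ and $K^*$ as in the theorem, and observe that

$$
\Phi(\chi(y))\le\varphi(y)\qquad\text{for all }y\in\Omega. \tag{1}
$$

Indeed, this is trivial if $\varphi(y)=+\infty$. Otherwise $y\in Y\cap\Omega$, so $\chi(y)\in X$ and (1) follows from the definition of $\gamma$.

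**Claim a).** The set $\mathcal{Y}^*$ is open because $\chi$ is continuous. Each $y^*\in A$ lies in the closed set $\Omega$ and satisfies $\chi(y^*)=x^*$ by continuity, so $A\subseteq\mathcal{Y}^*\cap\Omega$. By (1) and Lemma 1, $\varphi\ge m$ on $\mathcal{Y}^*\cap\Omega$. This set contains $y^k$ for all large $k\in K^*$, and $\varphi(y^k)\to m$. Hence $\inf\varphi(\mathcal{Y}^*\cap\Omega)=m$.

**Claim b).** In finite dimension, it suffices that $(y^k)$ is bounded. In the other case, local finiteness yields one set $X_i$ that contains $x^k$ for infinitely many $k\in K^*$. Along these indices, $(y^k)$ is Cauchy because $\gamma_{|X_i}$ is uniformly continuous, so it converges.

**Claim c).** Let $\varphi$ be lower semicontinuous at $y^*\in A$. By (1), then by semicontinuity along a subsequence of $(y^k)$ tending to $y^*$,

$$
\varphi(\gamma(x^*))=\Phi(\chi(y^*))\le\varphi(y^*)\le m=\inf\varphi(\mathcal{Y}^*\cap\Omega).
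$$

Since $\gamma(x^*)$ belongs to $\Omega$ and to the open set $\mathcal{Y}^*$, the claim follows. □

## 2.3 The mesh-based and sufficient decrease-based versions

The authors of [1] note that their analysis also applies to the detailed `cDSM` of [3, Algorithm 1]. So does the proof above. In that algorithm, $\mathbb{X}=\mathbb{R}^n$ with $n\ge1$, and all sets of trial points are finite. For a fixed $\tau\in\,]0,1[$, the radius $\delta^k$ is divided by $\tau$ after a success and multiplied by $\tau$ after a failure. Let

$$
\underline{\delta}^k\triangleq\min_{j\le k}\delta^j,\qquad\sigma^k\triangleq\min\{\underline{\delta}^k,(\underline{\delta}^k)^2/\delta^0\}.
$$

In the *mesh-based* version, all directions lie in $\sigma^k\mathbb{Z}^n$, and those of the oracle are rounded to this lattice. In the *sufficient decrease-based* version, a step succeeds only if it lowers $\Phi$ by more than $\sigma^k$. In both, $\Phi(x^k)$ is nonincreasing, so the iterates are bounded as before.

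We first recall the standard argument that $\sigma^k\to0$. If this fails, then $\underline{\delta}^k\in\delta^0\tau^{\mathbb{N}}$ is eventually constant, and so is $\sigma^k$. Only finitely many iterations can then succeed, either because the iterates stay in a bounded part of a translated lattice or because $\Phi$ is bounded below. Hence $\delta^k\to0$, a contradiction.

Properties (D) and (C) therefore hold up to vanishing errors. A point examined at iteration $k$ has value at least $m-\sigma^k$. The unrounded point $c^k$ satisfies the inequalities of (C) and lies within some $\eta^k\to0$ of $\mathcal{H}^{k+1}$. The proof of Lemma 1 needs two adjustments.

- Fix $\alpha$ with $\Phi(x)<\alpha<m$, and choose the ball so that $\Phi<\alpha$ on it. It contains only finitely many trial points, so it contains a ball $\mathcal{B}_\varepsilon(z)$ with none.
- Remove from $K$ the finitely many $j$ with $\eta^j>\beta\varepsilon/2$. For $j<k$ in $K$, we get $\|c^k-c^j\|\ge\operatorname{dist}(c^k,\mathcal{H}^k)-\eta^j\ge\beta\varepsilon/2$.

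The contradiction is the same, and Section 2.2.2 is unchanged.

# 3 Illustrative examples on the three tacit conditions

Each example below satisfies all the hypotheses printed in [1, Theorem 1], lacks one of the three tacit conditions, and contradicts a conclusion of that theorem.

The first two share a construction. Given a normed space $E$, let $\mathbb{Y}=\Omega\triangleq\mathbb{R}\times E$ with the maximum norm, and let $\chi(x,u)\triangleq x$. Given $X\subseteq\mathbb{R}$, $f:X\to\mathbb{R}$ and $g:X\to E$, set $\varphi(x,g(x))\triangleq f(x)$ for $x\in X$, and $\varphi\triangleq+\infty$ elsewhere. Then Assumption 1 holds, $\gamma(x)=(x,g(x))$, and $\Phi=f$ on $X$.

## 3.1 An incomplete space

Let $E$ be the space of finitely supported real sequences with the supremum norm. Let $X\triangleq X_1\cup X_2$, where

- on $X_1\triangleq\,]0,\tfrac12]$, we set $f(x)\triangleq x$ and $g(x)\triangleq(\max\{\tfrac1j-x,0\})_{j\ge1}$;
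- on $X_2\triangleq[-1,0]$, we set $f(x)\triangleq2+x$ and $g(x)\triangleq0$.

The maps $f$ and $g$ are bounded and $1$-Lipschitz on both intervals, so Assumption 2 holds. From $x^0\triangleq\frac12$, the iterates stay in $X_1$ and decrease to $m$, and Lemma 1 forces $m=0$. Thus $x^*=0\in X$. As $x\searrow0$, $g(x)$ tends uniformly to $(1/j)_{j\ge1}\notin E$, so $A=\emptyset$.

The claim of local optimality fails as well. We have $\mathcal{ACC}(\gamma;0)=\{(0,0)\}$. Since $\|g\|\ge\frac12$ on $X_1$, the only finite values of $\varphi$ near $(0,0)$ are $\varphi(x,0)=2+x$ for $x\le0$. Hence $\varphi$ is lower semicontinuous at $\gamma(0)=(0,0)$, but this point is not a local solution.

## 3.2 Infinitely many pieces near the limit

Let $E\triangleq\ell^2$, with its canonical basis $(e_i)_{i\ge1}$. On $X_i\triangleq\,]\frac1{i+1},\frac1i]$, set $f(x)\triangleq x$ and $g(x)\triangleq e_i$. The space $\mathbb{Y}$ is complete and Assumption 2 holds with $X=\,]0,1]$, but $(X_i)$ is not locally finite at $0$. Lemma 1 again forces $x^k\to0$. Then $g(x^k)=e_{i(k)}$ with $i(k)\to\infty$, so $A=\emptyset$.

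## 3.3 A feasible point of value $-\infty$

Let $\mathbb{X}=\mathbb{Y}=\Omega\triangleq\mathbb{R}$, and let $\chi$ be the identity. Set $\varphi(y)\triangleq y$ for $y\ge0$ and $\varphi(y)\triangleq-\infty$ for $y<0$. Then $X=[0,+\infty[$, and Assumptions 1 and 2 hold with a single piece. From $x^0\triangleq0$, the algorithm never moves, so $\varphi(\gamma(x^k))=0$ for all $k$. However, the infimum of $\varphi$ over any neighbourhood of $0$ is $-\infty$.

This defect is a matter of convention. If points outside $Y$ are regarded as infeasible, the condition $\varphi>-\infty$ can be dropped. Indeed, (1) always holds when $\chi(y)\in X$, so Section 2.2 proves Theorem 1 with $\Omega\cap Y$ in place of $\Omega$ in the infimum and in c).

# 4 General discussion

Section 4.1 compares the two proofs and notes two by-products, and Section 4.2 points to a question left open.

## 4.1 Comments on the proof

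The table below shows what becomes of each step of the earlier proof.

| Step in [1] and [3] | In this note |
|---|---|
| Density of the trial points, and approximating sequences within an ample set [3, Propositions 2, 3 and 8] | Replaced by Lemma 1 |
| Bijectivity of $\gamma$, and sublevel sets of $\Phi$ [1, Lemma 2 and Proposition 1] | Replaced by the identity $x^k=\chi(y^k)$ |
| Lower semicontinuity of $\Phi$ [1, Proposition 2] | Not needed |
| Local optimality of $x^*$ for $\Phi$, and its transfer to $\varphi$ [1, Theorems 3 and 2.b)] | Not needed |
| Comparison of $\inf\Phi(\mathcal{X}^*)$ with $\inf\varphi(\mathcal{Y}^*\cap\Omega)$ in both directions | Only (1) is needed |
| Openness of $\mathcal{Y}^*$, and the Cauchy argument [1, Lemmas 1 and 3] | Kept, in a) and b) |

The proof also gives a finite bound. Let $n\triangleq\dim\mathbb{X}$, and suppose that $\Phi<\alpha$ on a ball $\mathcal{B}_\varepsilon(z)$. Then Algorithm 1 has at most $(1+4r/(\beta\varepsilon))^n$ iterations $k\ge1$ with $\Phi(x^k)\ge\alpha$ and $\|x^k-z\|\le r$. Indeed, at those iterations $\mathcal{H}^k$ misses the ball by (D), so the points $c^k$ are $\beta\varepsilon$-separated as in Lemma 1. The balls $\mathcal{B}_{\beta\varepsilon/2}(c^k)$ are then disjoint subsets of $\mathcal{B}_{2r+\beta\varepsilon/2}(z)$, and it remains to compare volumes.

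The revised statement [2, Theorem 2], in which $\Omega$ need not be closed, follows as well when $\varphi>-\infty$ on $\Omega$. Its algorithm satisfies (D) and (C) with $r=\beta=1$, and we used closedness only to obtain $A\subseteq\Omega$. Without closedness, each $y^*\in A$ is still a limit of feasible points whose values tend to $\inf\varphi(\mathcal{Y}^*\cap\Omega)$. This makes it a generalized local solution in the sense of [2, Definition 1]. Claim c) remains true whenever the point $y^*$ used in its proof lies in $\Omega$, which [2] assumes.

## 4.2 Perspectives for future work

The authors of [1] ask what happens when the subproblems are solved only locally or approximately. This note does not settle that question. It does isolate the difficulty: the global optimality of $\gamma(x)$ enters the proof only through inequality (1), so an extension must find a substitute for that inequality.
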